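# Error Bars for Sparse Principal Component Analysis of Time Series: The Price of Ignoring Time Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse principal component analysis (sparse PCA) can be run on a high dimensional vector autoregressive (VAR) time series without regard to the order of the observations. We ask whether the same is true of its error bars. From the sample kurtosis we construct an error bar that ignores the order and is valid in finite samples under arbitrary Gaussian dependence, with no mixing or stationarity assumption. For $T$ weakly dependent observations and a leading eigenvector with $s$ nonzero entries that are not too small, its width is of order $(s/T)^{1/4}$. We prove that, for long series with dimension $d\gg T$, no procedure that ignores the order can do better, even if it only has to be valid for stationary VAR(1) models. A procedure that uses the order attains $(s/T)^{1/2}$. Treating the data as i.i.d. therefore replaces the attainable width by its square root.

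## 1 Introduction

This paper is about error bars for sparse PCA of dependent data. The motivating model is the stationary VAR(1) series in $\mathbb R^d$,

$$X_{t+1}=\mathbf AX_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}\sim N_d(0,\mathbf\Psi),\tag{1.1}$$

observed at $t=1,\dots,T$, where $d$ may be far larger than $T$. Let $\mathbf\Sigma=\mathrm{Var}(X_t)$ have eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and a leading eigenvector $u_1$ with $s$ nonzero entries. The sparse PCA estimator $\widehat u_1$ maximizes the sample variance over $s$-sparse unit vectors.

Wang, Han and Liu (2013) showed that $\mathbf A$ can be left as a nuisance parameter. If $\|\mathbf A\|_2<1$ and $\lambda_1$ is normalized to 1, their theorem gives

$$|\sin\angle(u_1,\widehat u_1)|=O_P\left(\frac1{\lambda_1-\lambda_2}\sqrt{\frac{s\log d}{T(1-\|\mathbf A\|_2)}}\right).\tag{1.2}$$

So for estimation, one may proceed as though the data were i.i.d. But (1.2) is not an error bar, because it contains the nuisance parameter. Can one also proceed as though the data were i.i.d. when reporting the error?

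We call a procedure *order-blind* if it is invariant under permutations of the observations. The estimator $\widehat u_1$ is order-blind. So are the ordinary bootstrap, the jackknife, random sample splitting, and every function of the sample covariance. The question also arises when observations are dependent through unrecorded batches or relatedness, so that there is no order to use.

Earlier work does not address it. Later estimation theory for time series gives polynomial time algorithms (Wang, Lu and Liu, 2014), deviation bounds through the spectral density (Basu and Michailidis, 2015) and oracle inequalities under mixing (Fujimori et al., 2021). Each of these bounds contains an unknown measure of dependence. The confidence sets for principal components of Naumov et al. (2019) and Janková and van de Geer (2021) assume independence. Inference for time series (Zhang and Tong, 2020; Zhai et al., 2026) uses the order and assumes that dependence decays. Guarantees that are uniform over the dependence are known for finite reversible Markov chains (Hsu et al., 2015) and for certain regression tests with stationary Gaussian errors (Pötscher and Preinerstorfer, 2018), and both use the order.

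Closest to our method is work on correlated $z$-scores. Efron (2010) and Azriel and Schwartzman (2015) describe their histogram by a Hermite expansion, and Sun and Stephens (2018) use its shape to tell correlation from signal. To our knowledge, confidence sets for principal components under arbitrary Gaussian dependence have not been constructed before.

We show that they exist, and we determine their optimal width for long series. The starting point is that, under any Gaussian dependence, the sample fourth cumulant is an unbiased estimator of $-3$ times the mean squared error of the sample variance. When the eigengap is of constant relative size and the nonzero entries of $u_1$ are comparable, the resulting widths on weakly dependent data are

$$\text{order-blind: }\ \Big(\frac sT\Big)^{1/4},\qquad\qquad\text{using the order: }\ \Big(\frac sT\Big)^{1/2}.$$

The first rate cannot be improved. We exhibit VAR(1) series that, once shuffled, look like i.i.d. Gaussian data with the wrong leading eigenvector.

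Section 2 fixes the model and the tools, and Section 3 defines the error bars. Section 4 states and proves the results. Section 5 gives two examples.

## 2 Background

We first set up notation. The letters $C,c$ denote positive absolute constants, and $C_\delta,C'_\delta\ge1$ depend only on $\delta$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\mathrm{sym}$ for symmetrization over all indices. We assume $d\ge\max(2s,3)$ and put

$$k=s\log d,\qquad\mathbb V=\{v\in\mathbb S^{d-1}:\|v\|_0\le2s\},\qquad\|\mathbf M\|_{(s)}=\sup_{v\in\mathbb V}|v^\top\mathbf Mv|.$$

The coordinate projection onto the support of $u$ is $\mathbf\Pi_u$, and $\mathbf\Pi=\mathbf\Pi_{u_1}$. Finally, $\mathbf S=T^{-1}\sum_tX_tX_t^\top$ and $\mathbf\Delta=\mathbf S-\mathbf\Sigma$.

### 2.1 Gaussian Samples and Vector Autoregressions

A *Gaussian sample* is a jointly Gaussian family $X_1,\dots,X_T$ in which each $X_t$ is $N_d(0,\mathbf\Sigma)$. The cross-covariances $\mathbf\Gamma_{tt'}=\mathbb EX_tX_{t'}^\top$ are arbitrary. We assume $\lambda_1>\lambda_2$ and $\|u_1\|_0=s$. Let $u_{\min}$ be the smallest absolute value of a nonzero entry of $u_1$, and let $\Lambda=\lambda_1/(\lambda_1-\lambda_2)$.

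Let $\tau\ge1$ be any number such that the block matrix $\mathbf\Gamma=[\mathbf\Gamma_{tt'}]$ satisfies $\|\mathbf\Gamma\|_2\le\tau\lambda_1$. We call $T_e=T/\tau$ the effective sample size. Our procedures do not use $\tau$.

The model (1.1) has a stationary solution whenever the spectral radius of $\mathbf A$ is less than 1. If moreover $\|\mathbf A\|_2<1$, then $\|\mathbf\Gamma_{tt'}\|_2\le\lambda_1\|\mathbf A\|_2^{|t-t'|}$, so we may take

$$\tau=(1+\|\mathbf A\|_2)/(1-\|\mathbf A\|_2).\tag{2.1}$$

### 2.2 Known Inequalities

We use Gaussian concentration, Wick's formula and the equivalence of moments of Gaussian polynomials (see Janson, 1997, for the last two). We also use three further facts. In them, $\gamma$ and $\gamma'$ are independent standard Gaussian vectors.

**(F1)** (Carbery and Wright, 2001, Theorem 8.) If $W$ is a seminorm of a vector-valued polynomial in $\gamma$ of degree at most 4, then $\mathbb P(W<\epsilon\,\mathbb EW)\le C\epsilon^{1/4}$ for all $\epsilon>0$.

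**(F2)** (Pisier, 1986.) For a vector-valued polynomial $F$ and a convex function $\Phi$,
$$\mathbb E\,\Phi(F(\gamma)-\mathbb EF)\le\mathbb E\,\Phi\big(\tfrac\pi2\nabla F(\gamma)\gamma'\big).$$
For scalar $F$ and $q\ge2$, this gives $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|_2\big\|_{L^q}$.

**(F3)** (Wang, Han and Liu, 2013, proof of Lemma 4.3.) Let $\mathbf M$ be symmetric, and let $u$ be an $s$-sparse unit vector with $u^\top\mathbf Mu\ge u_1^\top\mathbf Mu_1$. If $\mathbf\Pi'$ projects onto the union of the supports of $u$ and $u_1$, then
$$|\sin\angle(u,u_1)|\le\frac{2\|\mathbf\Pi'(\mathbf M-\mathbf\Sigma)\mathbf\Pi'\|_2}{\lambda_1-\lambda_2}\le\frac{2\|\mathbf M-\mathbf\Sigma\|_{(s)}}{\lambda_1-\lambda_2}.$$

## 3 Error Bars for Sparse PCA

Let $\widehat u_1$ maximize $v^\top\mathbf Sv$ over $s$-sparse unit vectors. A statistic $\widehat r$ is a *valid error bar* at level $1-\delta$ for a given law if

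$$\mathbb P\big(|\sin\angle(u_1,\widehat u_1)|\le\widehat r\big)\ge1-\delta.$$

Define the kurtosis tensor $\mathcal K=\mathrm{sym}(\mathbf S\otimes\mathbf S)-\frac1{3T}\sum_tX_t^{\otimes4}$. For a symmetric matrix $\mathbf P$, put

$$\kappa(\mathbf P)=\langle\mathcal K,\mathbf P\otimes\mathbf P\rangle=\frac13\Big[(\operatorname{tr}\mathbf{PS})^2+2\operatorname{tr}(\mathbf{PSPS})-\frac1T\sum_t(X_t^\top\mathbf PX_t)^2\Big].$$

This is a weighted version of the kurtosis statistic of Mardia (1970). We use it through

$$\kappa^*=\sup_{v\in\mathbb V}|\kappa(vv^\top)|\qquad\text{and}\qquad\kappa(\mathbf P_u),\quad\mathbf P_u=uu^\top+s^{-1/2}\mathbf\Pi_u.$$

Let $L=C_0\delta^{-6}$, where $C_0$ is a sufficiently large absolute constant. Call an $s$-sparse unit vector $u$ *plausible* if it is a leading eigenvector of some symmetric $\mathbf M$ satisfying

$$\|\mathbf S-\mathbf M\|_{(s)}^2\le Lk\kappa^*,\qquad\|\mathbf\Pi_u(\mathbf S-\mathbf M)u\|_2^2\le L\sqrt s\,|\kappa(\mathbf P_u)|.\tag{3.1}$$

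Our order-blind error bar is

$$\widehat r=\sup\{|\sin\angle(u,\widehat u_1)|:u\text{ is plausible}\},\qquad\sup\emptyset=0.\tag{3.2}$$

For comparison we also define an error bar that uses the order. Let $T\ge3$ and $n=\lfloor T/3\rfloor$. For $j=0,1,2$, put $\mathbf S_j=\mathrm{sym}\,\frac1n\sum_{t=1}^nX_tX_{t+jn}^\top$. Define $\widehat r_{\rm ord}$ as in (3.2), with (3.1) replaced by the requirement that

$$\|\mathbf S_0-\mathbf M\|\le L(\|\mathbf S_1\|+\|\mathbf S_2\|)\tag{3.3}$$

hold for both of the seminorms $\|\cdot\|_{(s)}$ and $\|\mathbf\Pi_u(\cdot)\mathbf\Pi_u\|_2$.

## 4 Theoretical Properties

We state the three theorems first and then prove them in turn.

### 4.1 Main Results

The first theorem says that $\widehat r$ is always valid, and that it is small when the dependence happens to be weak.

**Theorem 4.1.** *For every Gaussian sample and every $\delta\in(0,1)$, the error bar $\widehat r$ is valid at level $1-\delta$. With probability at least $1-\delta$,*

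$$\widehat r\le r_0:=C_\delta\Lambda\Big(\frac{(s\log d)^3}{T_e}\Big)^{1/4}.$$

*If $u_{\min}>r_0$, then with probability at least $1-\delta$,*

$$\widehat r\le C'_\delta\Lambda\Big(\frac s{T_e}\Big)^{1/4}.$$

The second theorem is the matching lower bound. It allows any center $\widetilde u$. It also allows randomized procedures, for which order-blind means that the law of the output given the data is permutation invariant. Let $\mathcal G$ be the set of covariance matrices with $\|u_1\|_0=s$, $\Lambda\le3$ and $u_{\min}\ge1/(2\sqrt s)$.

**Theorem 4.2.** *Let $s\ge2$, $T\ge s^6$ and $d\ge Cs^6T^2$. Let $(\widetilde u,\widetilde r)$ be order-blind. Suppose that $\mathbb P(|\sin\angle(u_1,\widetilde u)|\le\widetilde r)\ge0.9$ for every stationary model (1.1) with $\mathbf\Sigma\in\mathcal G$, spectral radius less than 1, and $\|\mathbf A\|_2\le1+sT^{-1/4}$. Then there is $\mathbf\Sigma'\in\mathcal G$ such that, for i.i.d. $N_d(0,\mathbf\Sigma')$ data,*

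$$\mathbb P\Big(\widetilde r\ge c\Big(\frac sT\Big)^{1/4}\Big)\ge\frac12.$$

The third theorem shows that the loss is caused by discarding the order.

**Theorem 4.3.** *The error bar $\widehat r_{\rm ord}$ is valid at level $1-\delta$ for every stationary Gaussian sample. Suppose that (1.1) holds with $\|\mathbf A\|_2<1$, and take $\tau$ from (2.1). With probability at least $1-\delta$, we have $\widehat r_{\rm ord}\le r_1:=C_\delta\Lambda\sqrt{s\log d/T_e}$. If $u_{\min}>r_1$, then with the same probability $\widehat r_{\rm ord}\le C'_\delta\Lambda\sqrt{s/T_e}$.*

**Remark 4.4.** For i.i.d. data with $\mathbf\Sigma\in\mathcal G$ and $\delta=0.1$, the condition $u_{\min}>r_0$ holds once $T\ge Cs^5\log^3d$. Under this condition and those of Theorem 4.2, the optimal order-blind width is therefore of order $(s/T)^{1/4}$. In particular, once the order is discarded, knowing that the data come from a VAR(1) model gives no better rate than knowing only that they are jointly Gaussian.

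The dependence on $s$ for shorter series, or for very small $u_{\min}$, remains open. The lower bound allows $\|\mathbf A\|_2$ to exceed 1 by a vanishing amount, and we make no claim about procedures that are valid only for strict contractions. We have not optimized $L$. Like $\widehat u_1$ itself, the error bars involve combinatorial optimization.

### 4.2 Technical Proofs

Three lemmas prepare the proof of Theorem 4.1. Write the data as a linear function of a standard Gaussian vector $\gamma$. For a vector $v$, let $y_t=v^\top X_t$, $\sigma^2=v^\top\mathbf\Sigma v$, and

$$f_v=v^\top\mathbf\Delta v,\qquad h_v=\frac1T\sum_t(y_t^4-6\sigma^2y_t^2+3\sigma^4).$$

Every $y_t$ has variance $\sigma^2$. Hence $f_v$ lies in the second Wiener chaos and $h_v$ in the fourth, whatever the dependence. Let $\mathcal H$ be the symmetric tensor with $\langle\mathcal H,v^{\otimes4}\rangle=h_v$.

By taking a sufficiently fine net on each support, fix $\mathbb N\subset\mathbb V$ with $\log|\mathbb N|\le Ck$ such that $\sup_{\mathbb V}|p|\le2\max_{\mathbb N}|p|$ for every homogeneous polynomial $p$ of degree 2 or 4.

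The first lemma relates the kurtosis to the error.

**Lemma 4.5.** *We have $\mathcal K=\mathrm{sym}(\mathbf\Delta\otimes\mathbf\Delta)-\mathcal H/3$. Consequently,*

$$3\,\mathbb E\kappa(\mathbf P)=\mathbb E(\operatorname{tr}\mathbf{P\Delta})^2+2\,\mathbb E\operatorname{tr}(\mathbf{P\Delta P\Delta}),\qquad\mathbb E\|\mathbf{\Pi\Delta}u_1\|_2^2\le\sqrt s\,\mathbb E\kappa(\mathbf P_{u_1}).$$

*Proof.* Since $T^{-1}\sum_t y_t^2=\sigma^2+f_v$,

$$\kappa(vv^\top)=(\sigma^2+f_v)^2-\tfrac13\big[h_v+6\sigma^2(\sigma^2+f_v)-3\sigma^4\big]=f_v^2-\tfrac13h_v.\tag{4.1}$$

A symmetric tensor is determined by its quartic form, so the first claim follows. The second holds because $\mathbb E\mathcal H=0$. For the third, expand $\operatorname{tr}(\mathbf P_{u_1}\mathbf\Delta\mathbf P_{u_1}\mathbf\Delta)$. All four terms are nonnegative, and the two cross terms sum to $2s^{-1/2}\|\mathbf{\Pi\Delta}u_1\|_2^2$. □

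The next lemma makes this relation uniform over sparse directions. The point is that the kurtosis controls the whole gradient of the error, and not only its variance.

**Lemma 4.6.** *For every Gaussian sample, $(\mathbb E\|\mathbf\Delta\|_{(s)})^2\le Ck\,\mathbb E\kappa^*$.*

*Proof.* Fix $v$, write $\kappa_v=\kappa(vv^\top)$, and let $J_0,J_2,J_4$ be its chaos components. In a suitable orthonormal basis, $f_v=\sum_iq_i(\gamma_i^2-1)$. The Hermite polynomials satisfy $H_2^2=H_4+4H_2+2$, and $h_v$ contributes only to $J_4$. So (4.1) gives

$$J_0=2\sum_iq_i^2,\qquad J_2=4\sum_iq_i^2(\gamma_i^2-1),\qquad\|\nabla f_v\|_2^2=4\sum_iq_i^2\gamma_i^2=J_2+2J_0.$$

The averaging operator $\mathcal TF(\gamma)=\mathbb E_{\gamma'}F((\gamma+\gamma')/\sqrt2)$ multiplies the $j$-th chaos by $2^{-j/2}$. Therefore

$$\|\nabla f_v\|_2^2=4\mathcal T\kappa_v-\kappa_v-\mathbb E\kappa_v\le4\mathcal T\kappa^*+\kappa^*+\mathbb E\kappa^*.$$

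The right side does not depend on $v$ and has mean $6\,\mathbb E\kappa^*$. By (F2) and the Gaussian maximal inequality in $\gamma'$,

$$\mathbb E\max_{\mathbb N}|f_v|\le\frac\pi2\sqrt{2\log(2|\mathbb N|)}\;\mathbb E\max_{\mathbb N}\|\nabla f_v\|_2\le C\sqrt{k\,\mathbb E\kappa^*}.\qquad\square$$

We now bound the statistics from above. Let $\kappa^{\rm loc}$ be the supremum of $|\kappa(\mathbf P_u)|$ over vectors $u$ that have the same support as $u_1$ and satisfy $\|u-u_1\|_2\le\sqrt{2/s}$.

**Lemma 4.7.** *Let $\lambda_1=1$.*

*(a) The $L^4$ norm of $\|\mathbf\Delta\|_{(s)}$ is at most $C(\sqrt{k/T_e}+k/T_e)$. The same holds for $\|\mathbf{\Pi\Delta\Pi}\|_2$ with $s$ in place of $k$.*

*(b) If $T_e\ge k^3$, then $\mathbb E\kappa^*\le C\sqrt{k/T_e}$.*

*(c) If $T_e\ge s^4$, then $\mathbb E\kappa^{\rm loc}\le C/\sqrt{T_e}$.*

*Proof.* For a unit vector $v$, write $y=\mathbf G\gamma$. Then $\|\mathbf G\|_2^2\le\tau$, and the rows of $\mathbf G$ have norm at most 1. Since $\|x\|_6^6\le\|x\|_\infty^4\|x\|_2^2$, the functions $\|y\|_2$ and $\|y\|_6$ of $\gamma$ have Lipschitz constants at most $\tau^{1/2}$ and $\tau^{1/6}$. Their means are at most $T^{1/2}$ and $(15T)^{1/6}$. Also,

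$$\|\nabla f_v\|_2\le\frac{2\sqrt\tau}T\|y\|_2,\qquad\|\nabla h_v\|_2\le\frac{C\sqrt\tau}T\big(\sqrt T+\|y\|_6^3\big).$$

Gaussian concentration and (F2) give, for $q\ge2$,

$$\|f_v\|_{L^q}\le C\Big(\sqrt{\frac q{T_e}}+\frac q{T_e}\Big),\qquad\|h_v\|_{L^q}\le C\Big(\sqrt{\frac q{T_e}}+\frac{q^2}{T_e}\Big).$$

Take $q=4+\log|\mathbb N|$. A maximum over $\mathbb N$ then costs at most a factor $e$ in $L^q$. This proves the first claim of (a), and by (4.1) it proves (b). A net of size $e^{Cs}$ on the support of $u_1$ gives the second claim of (a).

For (c), let $\mathcal F$ be a fixed 4-tensor with $\|\mathcal F\|_F\le1$ whose indices lie in the support of $u_1$. We claim that

$$\mathbb E\langle\mathcal K,\mathcal F\rangle^2\le C/T_e.\tag{4.2}$$

We may assume that $\mathcal F$ is symmetric. Wick's formula gives

$$\mathbb E\langle\mathcal H,\mathcal F\rangle^2=\frac{24}{T^2}\sum_{t,t'}\langle\mathcal F,\mathbf\Gamma_{tt'}^{\otimes4}\mathcal F\rangle.$$

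The block matrix $[(\tau1_{t=t'}\mathbf I-\mathbf\Gamma_{tt'})\otimes\mathbf\Gamma_{tt'}^{\otimes3}]$ is a principal submatrix of $(\tau\mathbf I-\mathbf\Gamma)\otimes\mathbf\Gamma^{\otimes3}\succeq0$. Hence $[\mathbf\Gamma_{tt'}^{\otimes4}]\preceq\tau\mathbf I$, and $\mathbb E\langle\mathcal H,\mathcal F\rangle^2\le24/T_e$. Next,

$$|\langle\mathbf\Delta\otimes\mathbf\Delta,\mathcal F\rangle|\le\|\mathbf{\Pi\Delta\Pi}\|_F^2\le s\|\mathbf{\Pi\Delta\Pi}\|_2^2.$$

By (a), this has $L^2$ norm at most $Cs^2/T_e\le C/\sqrt{T_e}$. Lemma 4.5 now gives (4.2).

Write $u=u_1+x$ and expand $\mathbf P_u\otimes\mathbf P_u$ into 25 terms. Up to the order of indices, each term is $x^{\otimes j}\otimes\mathcal F_0$, where $0\le j\le4$ and $\mathcal F_0$ is a product of copies of $u_1$ and $s^{-1/2}\mathbf\Pi$. In particular $\|\mathcal F_0\|_F=1$. By the Cauchy–Schwarz inequality,

$$\langle\mathcal K,x^{\otimes j}\otimes\mathcal F_0\rangle^2\le(2/s)^j\sum_{i_1,\dots,i_j\in\operatorname{supp}u_1}\langle\mathcal K,e_{i_1}\otimes\cdots\otimes e_{i_j}\otimes\mathcal F_0\rangle^2.$$

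The sum has $s^j$ terms and does not depend on $x$, so (4.2) proves (c). □

*Proof of Theorem 4.1.* We first prove validity. By Markov's inequality and (F1), each of the following inequalities fails with probability at most $\delta/4$:

$$\|\mathbf\Delta\|_{(s)}\le\tfrac4\delta\mathbb E\|\mathbf\Delta\|_{(s)},\qquad\mathbb E\kappa^*\le C\delta^{-4}\kappa^*,$$

$$\|\mathbf{\Pi\Delta}u_1\|_2^2\le\tfrac4\delta\mathbb E\|\mathbf{\Pi\Delta}u_1\|_2^2,\qquad\mathbb E|\kappa(\mathbf P_{u_1})|\le C\delta^{-4}|\kappa(\mathbf P_{u_1})|.$$

When all four hold, Lemmas 4.5 and 4.6 show that $(u,\mathbf M)=(u_1,\mathbf\Sigma)$ satisfies (3.1). Then $u_1$ is plausible, so $|\sin\angle(u_1,\widehat u_1)|\le\widehat r$.

For the width, rescale so that $\lambda_1=1$. We may assume $T_e\ge k^3$, since otherwise $r_0\ge1$. Choose $C_\delta$ large. By Lemma 4.7 and Markov's inequality, with probability at least $1-\delta/2$,

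$$\|\mathbf M-\mathbf\Sigma\|_{(s)}\le\frac{r_0}{4\Lambda}\tag{4.3}$$

for $\mathbf M=\mathbf S$ and for every $\mathbf M$ allowed by (3.1). By (F3), every plausible vector, and also $\widehat u_1$, is within $r_0/2$ of $u_1$ in the metric $|\sin\angle|$. Hence $\widehat r\le r_0$.

Now suppose $r_0<u_{\min}$. Since $u_{\min}\le s^{-1/2}$, we have $T_e\ge s^5$. A unit vector that vanishes at a coordinate in the support of $u_1$ is at distance at least $u_{\min}$ from $u_1$. So, on the event (4.3), $\widehat u_1$ and every plausible $u$ have the same support as $u_1$. After a change of sign, $\|u-u_1\|_2\le\sqrt{2/s}$.

Let $\mathbf M$ be the matrix attached to a plausible $u$, and let $\lambda$ be its largest eigenvalue. By (4.3), $\lambda\ge u_1^\top\mathbf Mu_1\ge1-1/(4\Lambda)$, so $\lambda-\lambda_2\ge3/(4\Lambda)$. Put $x=u-(u_1^\top u)u_1$, whose norm is $|\sin\angle(u,u_1)|$. Then

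$$x^\top(\mathbf M-\mathbf\Sigma)u=\lambda\|x\|_2^2-x^\top\mathbf\Sigma x\ge(\lambda-\lambda_2)\|x\|_2^2.$$

Since $x=\mathbf\Pi x$, the second constraint in (3.1) yields

$$|\sin\angle(u,u_1)|\le\tfrac43\Lambda\Big[(L\sqrt s\,\kappa^{\rm loc})^{1/2}+\|\mathbf{\Pi\Delta\Pi}\|_2\Big].$$

Also, (F3) gives $|\sin\angle(\widehat u_1,u_1)|\le2\Lambda\|\mathbf{\Pi\Delta\Pi}\|_2$. By parts (a) and (c) of Lemma 4.7, the sum of these two bounds is at most $C'_\delta\Lambda(s/T_e)^{1/4}$, except on a further event of probability at most $\delta/2$. □

The proof of Theorem 4.2 also needs three lemmas. To *shuffle* a sequence means to apply an independent uniform permutation to it. The first lemma and its proof are due to Han and Niles-Weed (2024). We include the proof because it is short.

**Lemma 4.8.** *Let $P_1,\dots,P_T$ be laws with average $\bar P$, and put $\chi=T^{-1}\sum_t\chi^2(P_t\|\bar P)$. The law $Q$ of a shuffled draw from $P_1\otimes\cdots\otimes P_T$ satisfies $\mathrm{TV}(Q,\bar P^{\otimes T})\le2\sqrt\chi$.*

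*Proof.* We may assume $\chi\le1/4$. Let $\mathbf G$ be the Gram matrix of the densities $dP_t/d\bar P$ in $L^2(\bar P)$. Expanding the square gives $1+\chi^2(Q\|\bar P^{\otimes T})=\operatorname{per}(\mathbf G)/T!$, where $\operatorname{per}$ is the permanent.

The matrix $\mathbf G/T$ has row sums 1 and trace $1+\chi$. Its eigenvalues are therefore $\nu_1=1$ and nonnegative numbers $\nu_2,\dots,\nu_T$ with sum $\chi$. Let $\zeta$ be a circular complex Gaussian vector with covariance $\mathbf G$. By Wick's formula and the AM–GM inequality,

$$\operatorname{per}(\mathbf G)=\mathbb E\prod_t|\zeta_t|^2\le\mathbb E\Big(\frac{\|\zeta\|_2^2}T\Big)^T=T!\sum_{a_1+\dots+a_T=T}\prod_i\nu_i^{a_i}\le\frac{T!}{1-\chi}.$$

The claim follows from $\mathrm{TV}\le\sqrt{\chi^2}$. □

The next lemma is the core of the lower bound. It says that white noise plus weak random sinusoids, once shuffled, imitates an i.i.d. Gaussian sample with a random covariance. Its last step is a moment matching argument of the kind used for Gaussian mixtures (Wu and Yang, 2020).

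Let $\mathbf B$ be an $s\times s$ covariance matrix. For $j=1,\dots,m$, take $b_j,b_j'\sim N_s(0,\mathbf B)$ and $\omega_j,\vartheta_j$ uniform on $[0,2\pi)$. Take also $\varepsilon_t\sim N_s(0,\mathbf I)$, with all these variables independent. Put $\theta_{jt}=\omega_jt+\vartheta_j$ and

$$\mu_t=\frac1{\sqrt m}\sum_{j=1}^m(b_j\cos\theta_{jt}+b_j'\sin\theta_{jt}),\qquad\widehat{\mathbf B}=\frac1{2m}\sum_{j=1}^m(b_jb_j^\top+b_j'b_j'^\top).\tag{4.4}$$

**Lemma 4.9.** *Let $T\ge2$ and $\beta=\operatorname{tr}\mathbf B\le1$. Consider the shuffle of $(\mu_t+\varepsilon_t)_{t\le T}$, and a sequence that is i.i.d. $N_s(0,\mathbf I+\widehat{\mathbf B})$ given $\widehat{\mathbf B}$. The total variation distance between their laws is at most*

$$C\sqrt\beta+C\sqrt T\Big(\frac{\|\mathbf B\|_F^2}m+\frac{\beta^2}{m^{3/2}}\Big).$$

*Proof.* The event $\mathcal E=\{\operatorname{tr}\widehat{\mathbf B}\le1/16\}$ fails with probability at most $16\beta$. Condition on values of the $b_j,b_j'$ in $\mathcal E$.

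For $t\ne t'$, the pair $(\theta_{jt},\theta_{jt'})$ is uniform on the torus. So the $\mu_t$ are identically distributed and pairwise independent. For $z\in\mathbb C^s$,

$$\mathbb Ee^{z^\top\mu_t}=\prod_j\varphi(w_j),\qquad\varphi(w)=\sum_{r\ge0}\frac{w^r}{(r!)^2},\qquad w_j=\frac{(z^\top b_j)^2+(z^\top b_j')^2}{4m}.\tag{4.5}$$

The corresponding transform of $N_s(0,\widehat{\mathbf B})$ is $\prod_je^{w_j}$.

Let $P_t=N_s(\mu_t,\mathbf I)$, let $\bar P$ be the average of the $P_t$, and let $P_\infty=\mathbb EP_1$. For real $z$ we have $\varphi(w_j)\le e^{w_j}$. Hence, with $g\sim N_s(0,\mathbf I)$,

$$1+\mathbb E\chi^2(P_1\|P_2)=\mathbb Ee^{\|\mu_1-\mu_2\|_2^2}=\mathbb Ee^{\sqrt2g^\top(\mu_1-\mu_2)}\le\det(\mathbf I-4\widehat{\mathbf B})^{-1/2}\le1+4\operatorname{tr}\widehat{\mathbf B}.$$

Convexity of $\chi^2$ and pairwise independence now give

$$\mathbb E\chi^2(P_t\|\bar P)\le4\operatorname{tr}\widehat{\mathbf B},\qquad T\,\mathbb E\chi^2(\bar P\|P_\infty)=\mathbb E\chi^2(P_1\|P_\infty)\le4\operatorname{tr}\widehat{\mathbf B}.$$

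Recall that $\mathrm{TV}(P^{\otimes T},Q^{\otimes T})\le\sqrt{T\chi^2(P\|Q)}$. Together with Lemma 4.8, this puts the shuffled law within $6(\operatorname{tr}\widehat{\mathbf B})^{1/2}$ of $P_\infty^{\otimes T}$. On averaging over the $b_j,b_j'$, this contributes at most $6\sqrt\beta$.

It remains to bound $\chi_*=\chi^2(P_\infty\|N_s(0,\mathbf I+\widehat{\mathbf B}))$. On $\mathcal E$, the density of $N_s(0,\mathbf I+\widehat{\mathbf B})$ is at least half the standard normal density $\phi$. Let $z$ be a standard circular complex Gaussian vector. For real $a,a'$,

$$\int\frac{\phi(x-a)\phi(x-a')}{\phi(x)}\,dx=e^{a^\top a'}=\mathbb E_z\,e^{z^\top a}\,\overline{e^{z^\top a'}}.$$

Both laws are location mixtures of $\phi$, so (4.5) gives

$$\chi_*\le2\,\mathbb E_z\Big|\prod_j\varphi(w_j)-\prod_je^{w_j}\Big|^2.$$

Write $\varphi(w)e^{-w}=1+\psi(w)$. The Taylor series of this function starts with $1-w^2/4$, and its coefficients are dominated by those of $e^{2w}$. Thus

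$$1+|\psi(w)|\le e^{2|w|},\qquad|\psi(w)|\le2|w|^2e^{2|w|},\qquad|\psi(w)+w^2/4|\le2|w|^3e^{2|w|}.$$

With $\psi_j=\psi(w_j)$, we have $|\prod_j(1+\psi_j)-1-\sum_j\psi_j|\le\sum_{i<j}|\psi_i\psi_j|\prod_{l\ne i,j}(1+|\psi_l|)$. It follows that

$$\Big|\prod_j\varphi(w_j)-\prod_je^{w_j}\Big|\le Ce^{3\sum_j|w_j|}R,\qquad R=\Big|\sum_jw_j^2\Big|+\sum_j|w_j|^3+\Big(\sum_j|w_j|^2\Big)^2.$$

Since $\sum_j|w_j|\le z^*\widehat{\mathbf B}z/2$, on $\mathcal E$ we have $\mathbb E_ze^{12\sum_j|w_j|}\le\det(\mathbf I-6\widehat{\mathbf B})^{-1}\le2$. Now average over the $b_j,b_j'$ as well. The Cauchy–Schwarz inequality gives $\mathbb E[1_{\mathcal E}\chi_*]\le C\|R\|_{L^4}^2$.

By equivalence of moments, $\|w_j\|_{L^{16}}\le C\beta/m$. So the last two terms of $R$ have $L^4$ norm at most $C\beta^2/m^2$. Given $z$, the variables $w_j^2$ are i.i.d. with mean $(z^\top\mathbf Bz)^2/(2m^2)$, and $\mathbb E|z^\top\mathbf Bz|^2=2\|\mathbf B\|_F^2$. Separating the conditional mean from the fluctuation, we obtain

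$$\Big\|\sum_jw_j^2\Big\|_{L^4}\le C\Big\|\sum_jw_j^2\Big\|_{L^2}\le C\Big(\frac{\|\mathbf B\|_F^2}m+\frac{\beta^2}{m^{3/2}}\Big).$$

Thus $\mathbb E[1_{\mathcal E}\sqrt{T\chi_*}]$ is bounded by the second term in the statement. □

To turn (4.4) into a VAR(1) series, we must store the state of the sinusoids among the observed coordinates. In high dimensions this can be done without detection.

**Lemma 4.10.** *Let $D\ge2(p+T+3)$, and let $\mathbf\Xi$ be a $D\times T$ standard Gaussian matrix. Let $\mathbf U$ be an independent uniform $D\times p$ matrix with orthonormal columns. For every fixed $p\times T$ matrix $\mathbf Y$,*

$$\mathrm{TV}\big((\mathbf I-\mathbf{UU}^\top)\mathbf\Xi+\mathbf{UY},\ \mathbf\Xi\big)\le(\|\mathbf Y\|_F^2+pT)/\sqrt D.$$

*Proof.* Both laws are invariant under orthogonal maps of $\mathbb R^D$, so it suffices to compare the Gram matrices. These are distributed as $\mathbf W+\mathbf Y^\top\mathbf Y$ and $\mathbf W+\mathbf W'$. Here $\mathbf W,\mathbf W'$ are independent $T\times T$ Wishart matrices with $\nu=D-p$ and $p$ degrees of freedom.

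The density of $\mathbf W$, extended by zero, is continuously differentiable. For a unit vector $x$, its logarithmic derivative in the direction $xx^\top$ is $\frac12[(\nu-T-1)x^\top\mathbf W^{-1}x-1]$. Since $1/(x^\top\mathbf W^{-1}x)\sim\chi^2_{\nu-T+1}$, this has second moment $1/(2(\nu-T-3))\le1/D$.

Integrating along a segment gives $\mathrm{TV}(\mathbf W+\mathbf N,\mathbf W)\le\operatorname{tr}\mathbf N/\sqrt D$ for every fixed $\mathbf N\succeq0$. Apply this to $\mathbf Y^\top\mathbf Y$ and to $\mathbf W'$, and use $\mathbb E\operatorname{tr}\mathbf W'=pT$. □

*Proof of Theorem 4.2.* Let $\eta\le1/4$ be a small absolute constant, and let $u=s^{-1/2}(1,\dots,1)^\top\in\mathbb R^s$. We regard $\mathbb R^s$ as the first $s$ coordinates of $\mathbb R^d$. Put

$$m=s^2,\qquad\alpha=\eta sT^{-1/4},\qquad\mathbf B=\alpha\big[uu^\top+s^{-1/2}(\mathbf I_s-uu^\top)\big],\qquad\mathbf D=\mathbf I_s+uu^\top-\mathbf B.$$

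Since $T\ge s^6$, we have $\operatorname{tr}\mathbf B\le2\alpha\sqrt s\le2\eta$. Also $\|\mathbf B\|_F^2\le2\alpha^2$ and $\mathbf D\succeq\mathbf I_s/2$.

*Step 1: the first $s$ coordinates.* Let $V_t=\mu_t+\mathbf D^{1/2}\varepsilon_t$, with $\mu_t$ from (4.4). For fixed frequencies and phases, this is a stationary Gaussian series with covariance $\mathbf\Sigma_0=\mathbf I_s+uu^\top$.

Apply Lemma 4.9 to $\mathbf D^{-1/2}V_t$. The shuffle of $(V_t)$ is within $C\sqrt\eta+C\sqrt T\alpha^2/s^2\le C\sqrt\eta$ of a sequence that is conditionally i.i.d. $N_s(0,\mathbf D+\widehat{\mathbf B})$. We choose $\eta$ so that this distance is at most $0.01$.

*Step 2: a VAR(1) series.* Let $p=2ms=2s^3$. Form $\zeta_t\in\mathbb R^p$ by stacking the vectors

$$\mathbf B^{-1/2}(b_j\cos\theta_{jt}+b_j'\sin\theta_{jt}),\qquad\mathbf B^{-1/2}(-b_j\sin\theta_{jt}+b_j'\cos\theta_{jt}).$$

Then $\zeta_t$ is standard Gaussian and $\mu_t=\mathbf F\zeta_t$ for a fixed matrix $\mathbf F$. Moreover $\zeta_{t+1}=\mathbf R\zeta_t$, where $\mathbf R$ is orthogonal and depends only on the frequencies.

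Replace this recursion by the stationary one $\zeta_{t+1}=\rho\mathbf R\zeta_t+\sqrt{1-\rho^2}\,g_t$, where $g_t$ is standard Gaussian white noise. The law of $(V_1,\dots,V_T)$ is a nondegenerate Gaussian that depends continuously on $\rho$ and the frequencies. So we can fix $\rho<1$ such that this law changes by at most $0.01$ in total variation.

The matrix $\mathbf\Sigma_0^{-1/2}[\mathbf F,\mathbf D^{1/2}]$ has orthonormal rows. Complete it to an orthogonal matrix, and let $Y_t\in\mathbb R^p$ be the image of $(\zeta_t,\varepsilon_t)$ under the added rows. With $D=d-s$, take independent $\mathbf U$ and $\mathbf\Xi=[\xi_1,\dots,\xi_T]$ as in Lemma 4.10, and set

$$X_t=\big(V_t,\ (\mathbf I-\mathbf{UU}^\top)\xi_t+\mathbf UY_t\big).$$

Fix $\mathbf U$ and the frequencies, and let $\mathbf\Sigma=\mathbf I_d+uu^\top$. Then $\mathbf\Sigma^{-1/2}X_t$ is an orthogonal image of the vector formed by $\zeta_t$ and $d-p$ coordinates of independent standard white noise. Let $\mathbf O$ consist of the first $p$ columns of that orthogonal matrix. Then $X_t$ is a stationary model (1.1) with covariance $\mathbf\Sigma\in\mathcal G$ and

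$$\mathbf A=\rho\,\mathbf\Sigma^{1/2}\mathbf{ORO}^\top\mathbf\Sigma^{-1/2}.$$

The spectral radius of $\mathbf A$ is $\rho$. The part of $u^\top X_t$ that comes from $\zeta_t$ has variance $2\|\mathbf O^\top u\|_2^2=u^\top\mathbf Bu=\alpha$. Hence $\|\mathbf A\|_2^2\le\|\mathbf\Sigma^{1/2}\mathbf O\|_2^2=1+\alpha/2$.

The coverage assumption therefore applies to each of these models. Since the procedure is order-blind, it covers $u$ with probability at least $0.9$ under their shuffled mixture.

Now apply Lemma 4.10 conditionally on $(V_t,Y_t)_{t\le T}$. Replacing the last $D$ coordinates by independent standard white noise costs at most $2pT/\sqrt D\le0.01$ in total variation, because $d\ge Cs^6T^2$. Altogether, the shuffled mixture is within $0.03$ of a sample that is conditionally i.i.d. $N_d(0,\mathbf\Sigma')$, where

$$\mathbf\Sigma'=\operatorname{diag}(\mathbf\Sigma_0+\widehat{\mathbf B}-\mathbf B,\ \mathbf I_D).$$

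*Step 3: the eigenvector has moved.* Let $u'$ be a leading eigenvector of $\mathbf\Sigma'$, with eigenvalue $\lambda'$. We have

$$\mathbb E\|\widehat{\mathbf B}-\mathbf B\|_F^2\le(\operatorname{tr}\mathbf B)^2/m\le4\eta^2/s^2.$$

So $\|\widehat{\mathbf B}-\mathbf B\|_2\le20\eta/s$ with probability at least $0.99$. For small $\eta$, this implies that $\lambda'\le3$ and that $u'$ is supported on the first $s$ coordinates. By (F3), it also implies $\|u'-u\|_2\le1/(2\sqrt s)$ for a suitable sign. Together with Weyl's inequality, this gives $\mathbf\Sigma'\in\mathcal G$.

The components of each $b_j$ and $b_j'$ along and orthogonal to $u$ are independent. Therefore

$$\|(\mathbf I-uu^\top)\mathbf\Sigma'u\|_2^2=\|(\mathbf I-uu^\top)\widehat{\mathbf B}u\|_2^2\overset d=\frac{\alpha^2}{4m^2\sqrt s}\,\chi^2_{2m}\,\chi^2_{s-1},$$

with independent chi-squared factors. With probability at least $0.98$, this is at least $c\alpha^2\sqrt s/m=c\eta^2\sqrt{s/T}$. On the other hand,

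$$\|(\mathbf I-uu^\top)\mathbf\Sigma'u\|_2\le\|(\mathbf\Sigma'-\lambda'\mathbf I)u\|_2\le\lambda'|\sin\angle(u,u')|.$$

So, with probability at least $0.97$, we have $\mathbf\Sigma'\in\mathcal G$ and $|\sin\angle(u,u')|\ge c(s/T)^{1/4}$. Call such a $\mathbf\Sigma'$ *good*.

*Step 4: conclusion.* Draw $\mathbf\Sigma'$, and then draw i.i.d. data from $N_d(0,\mathbf\Sigma')$. By Step 2, the procedure covers $u$ with probability at least $0.87$. By the coverage assumption with $\mathbf A=0$, the probability that $\mathbf\Sigma'$ is good and $u'$ is covered is at least $0.97\times0.9>0.87$.

Hence, for some good $\mathbf\Sigma'$, both vectors are covered with probability at least $0.74$. When both are covered, $2\widetilde r\ge|\sin\angle(u,u')|$. □

Theorem 4.3 rests on one more lemma, in which the blocks of the series need not be even approximately independent.

**Lemma 4.11.** *For a stationary Gaussian sample, any seminorm, and $j=1,2$,*

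$$\mathbb E\|\mathbf S_0-\mathbf\Sigma\|\le4\,\mathbb E\|\mathbf S_1\|+2\,\mathbb E\|\mathbf S_2\|,\qquad\mathbb E\|\mathbf S_j-\mathbb E\mathbf S_j\|\le2\,\mathbb E\|\mathbf S_0-\mathbf\Sigma\|.$$

*Proof.* Let $X'$ be an independent copy of the series, and put $\mathbf D_{ij}=\mathrm{sym}\,\frac1n\sum_{t=1}^nX_{t+in}X_{t+jn}'^\top$. Evaluate $\mathbf S_j$ at the independent series $(X\pm X')/\sqrt2$ and subtract. This shows that $\mathbf D_{0j}+\mathbf D_{j0}$ is the difference of two independent copies of $\mathbf S_j$. So, for $j=0,1,2$ and any fixed $\mathbf M$,

$$\mathbb E\|\mathbf S_j-\mathbb E\mathbf S_j\|\le\mathbb E\|\mathbf D_{0j}+\mathbf D_{j0}\|\le2\,\mathbb E\|\mathbf S_j-\mathbf M\|.\tag{4.6}$$

The two series can be shifted separately without changing their joint law. Thus all the $\mathbf D_{ij}$ have the same law, and (4.6) gives the second claim. For the first, write

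$$2\mathbf D_{11}=(\mathbf D_{11}+\mathbf D_{20})+(\mathbf D_{02}+\mathbf D_{11})-(\mathbf D_{02}+\mathbf D_{20}).$$

The left side has the law of $2\mathbf D_{00}$, and each of the first two brackets has the law of $\mathbf D_{01}+\mathbf D_{10}$. Now apply (4.6) with $\mathbf M=0$. □

*Proof of Theorem 4.3.* By Lemma 4.11, Markov's inequality and (F1), the pair $(u_1,\mathbf\Sigma)$ satisfies both constraints (3.3) with probability at least $1-\delta$. This proves validity.

For the width, let $\lambda_1=1$. We may assume $T_e\ge k$. For $j=1,2$, we have $\|\mathbb E\mathbf S_j\|_2\le\|\mathbf A\|_2^n\le\tau/n\le5/T_e$. Apply Lemma 4.7(a) to the first $n$ observations, and then the second claim of Lemma 4.11. The three matrices $\mathbf S_0-\mathbf\Sigma$, $\mathbf S_1$ and $\mathbf S_2$ have expected seminorm at most $C\sqrt{k/T_e}$ for $\|\cdot\|_{(s)}$, and at most $C\sqrt{s/T_e}$ for $\|\mathbf\Pi(\cdot)\mathbf\Pi\|_2$. The same holds for $\mathbf\Delta$.

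By Markov's inequality and (F3), the first bound puts $\widehat u_1$ and all plausible vectors within $r_1/2$ of $u_1$, with probability at least $1-\delta/2$. If $u_{\min}>r_1$, they all have the same support as $u_1$. The second bound and (F3) then complete the proof. □

## 5 Examples

In place of numerical experiments, we give two examples that can be computed by hand.

### 5.1 An Alternating Component

Consider the scalar series $X_t=\sqrt{1-a}\,\varepsilon_t+\sqrt a\,(-1)^tg$, where $g$ and the $\varepsilon_t$ are independent standard normal variables. As $T\to\infty$,

$$S-1\to a(g^2-1),\qquad\kappa(1)\to\tfrac23a^2g^4.$$

The square of the first limit has mean $2a^2$, and so does the second limit, as Lemma 4.5 predicts. An error of order $a$ thus leaves a trace of order $a^2$ in the shape of the histogram. This trace exceeds the sampling noise $T^{-1/2}$ only when $a\gg T^{-1/4}$. The exponent $1/4$ arises for a similar reason in the honest confidence balls of Li (1989), where a squared error is also estimated at the parametric rate.

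### 5.2 The Whole Covariance Matrix

Taking $\mathbf P=\mathbf I$ in Lemma 4.5 gives $\mathbb E\|\mathbf\Delta\|_F^2\le\frac32\mathbb E\kappa(\mathbf I)$. By Markov's inequality and (F1), $(L|\kappa(\mathbf I)|)^{1/2}$ bounds $\|\mathbf S-\mathbf\Sigma\|_F$ with probability at least $1-\delta$, for every Gaussian sample. When $T_e\ge1$, the bounds on $f_v$ and $\mathcal H$ in the proof of Lemma 4.7 give

$$\mathbb E|\kappa(\mathbf I)|\le C\lambda_1^2\big(d^2/T_e+d/\sqrt{T_e}\big).$$

For $d^2\ge T_e$, this order-blind radius has the usual order $\lambda_1d/\sqrt{T_e}$. So ignoring the order is free for a sufficiently large covariance matrix in Frobenius norm, although by Theorem 4.2 it is not free for the sparse leading eigenvector.
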